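# Context Preserves Robust Answers at Any Token-Level Privacy Budget in Long Stationary Texts

Claude

*Autonomous unpublished manuscript*

## Abstract

Sanitizers that perturb a prompt before it reaches a remote language model are expected to pay for privacy with downstream accuracy. Recent experiments suggest that context lowers this price. We show that for long texts and robust models, context can remove it. For every finite vocabulary and every $\epsilon>0$, we give one $\epsilon$-$d_\chi$-private sanitizer that knows neither the language nor the task. On every stationary language, the probability that it changes a model's answer while that answer is robust to perturbing a fixed fraction of the text tends to zero with the length. In contrast, for every finite budget and window size there is a stationary language with a robust binary label that, at infinitely many lengths, is almost completely hidden from all mechanisms with that budget and window. The same holds for linear stencils of any width. For known languages whose entropy per token converges at rate $n^{-\gamma}$, with $0<\gamma<1$, we show that the worst-case budget threshold at length $N$ is of order $N^{-\gamma}$. The results are information-theoretic, and we do not give an efficient implementation.

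## 1 Introduction

A user who queries a remote language model can protect the prompt by randomizing it locally. A standard guarantee is $d_\chi$-privacy (Chatzikokolakis et al., 2013; Feyisetan et al., 2020), under which nearby texts have similar output distributions. The user wants individual tokens to be hard to recover and the model's answer to stay the same. The sanitizer cannot run the remote model, so it must achieve this without knowing the task.

Harel et al. (2025) proposed that context improves this trade-off. Their mechanism, $d_\chi$-STENCIL, averages embeddings over a window before adding noise, and their experiments led them to expect more from better uses of context. This leaves two questions: how much can context achieve, and is it ever necessary?

In this work, we answer both for stationary languages and robust answers, meaning answers that survive every perturbation of size below $\lambda N$ of an $N$-token text, for a fixed $\lambda>0$. Some robustness assumption is needed, since a strongly private mechanism cannot preserve the answer to "what is the first token?"

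- **Growing context suffices at every budget** (Theorem 1). One mechanism, $d_\chi$-RESAMPLE, preserves the robust answers of every unmodified model on every stationary language, with failure probability tending to zero as $N\to\infty$. The budget $\epsilon>0$ is fixed but arbitrarily small. No mixing assumption is needed.
- **Stencils fail at every budget** (Theorem 2). For every finite budget and window there is a stationary language on which, at infinitely many lengths, a robust binary label cannot be predicted from a stencil's output with accuracy above $1/2+11/N$. This covers $d_\chi$-STENCIL with any window size.
- **The budget threshold follows the entropy** (Theorems 3 and 4). For a known language we give finite-length bounds. Under a power law for block entropy, they determine the worst-case order of the budget at which robust answers can be preserved.

The mechanism rests on a theorem of Austin (2018), which implies that a long stationary text has a low-information summary given which every Lipschitz function is nearly constant. We show that any low-information summary can be made $d_\chi$-private at a small transport cost. The mechanism learns such summaries privately from the text itself and then writes a fresh text consistent with them.

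## 2 Preserving Privacy and Utility in Text

Token-wise mechanisms perturb an embedding (Feyisetan et al., 2020) or sample a nearby token (Yue et al., 2021). Mattern et al. (2022) criticized this approach and proposed paraphrasing instead. STENCIL (Harel et al., 2024) mixes in neighboring embeddings, and Harel et al. (2025) added noise to obtain a formal guarantee. More recent work studies how to decompose a text and divide the budget (Meisenbacher et al., 2026), or allocates it according to a known task (Tian et al., 2026). In this literature, downstream accuracy is measured experimentally.

Provable utility is available in other settings. One known Lipschitz function can be released with Laplace noise (Dwork et al., 2006). Synthetic data can preserve large families of averages over records (Blum et al., 2008; Boedihardjo et al., 2022), but general low-sensitivity queries are provably harder on worst-case inputs (De, 2012). For a known source with independent tokens, a fresh sample preserves each Lipschitz function by concentration of measure. That argument fails for general stationary sources: among ergodic ones, concentration characterizes the finitely determined processes (Marton and Shields, 1994). We know of no earlier private mechanism that preserves all robust models on all stationary sources.

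Our main external idea is Austin's (2018) decomposition of a measure into concentrated pieces, the key step in his proof of the weak Pinsker conjecture. Lemma 1 is a version of his result, reproved here to obtain explicit constants. Lemma 2 uses the duality between regularized likelihood and maximum entropy (Dudík et al., 2007). Takakura et al. (2026) also use transport for private sampling. They approximate an input distribution under local differential privacy, whereas we approximate the joint law of a text and its summary.

Kasiviswanathan et al. (2011) separated local from central privacy using parities. Our separation concerns a label with linear margin, holds for every finite budget, and allows overlapping windows. It draws on secret sharing (Shamir, 1979), its leakage-resilient variants (Benhamouda et al., 2018), and random binning (Wyner, 1975).

## 3 Context-based Preservation of Robust Answers

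### 3.1 Languages, Models and Error

Let $\mathcal V$ be a vocabulary of $q\ge2$ tokens with a metric $d$. We scale $d$ to have diameter 1, which only rescales $\epsilon$, and write $d_{\min}$ for its least positive value. For texts, $d(x,x')=\sum_i d(x_i,x'_i)$. When $d(u,v)=\|\mathbf E[u]-\mathbf E[v]\|$ for an embedding table $\mathbf E$, this is the distance $d_2$ of Harel et al. (2025).

A mechanism $M$ is *$\epsilon$-private* if for all texts $x,x'$ and events $S$,
$$\Pr[M(x)\in S]\le e^{\epsilon d(x,x')}\Pr[M(x')\in S].$$
Budgets add under adaptive composition and are unaffected by post-processing. A *sanitizer* is a mechanism from $\mathcal V^N$ to $\mathcal V^N$.

A *language* is a stationary process on $\mathcal V$, and $X$ denotes its first $N$ tokens. The entropy per token $h_n=H(X_1,\dots,X_n)/n$ decreases to a limit $h$. We use natural logarithms and write $D$ for relative entropy, $\mathrm{TV}$ for total variation and $H_2$ for binary entropy.

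A *model* is any function $g$ on $\mathcal V^N$, fixed before the text is drawn. Its values may be labels or whole responses. It is *$r$-robust at $x$* if $g(x')=g(x)$ whenever $d(x,x')<r$. A *score* is a real 1-Lipschitz function of the text. For a sanitizer with output $Y$, define
$$\mathrm{err}_K=\sup_{|\mathcal F|\le K}\ \frac1N\,\mathbb E\max_{f\in\mathcal F}|f(X)-f(Y)|,$$
where $\mathcal F$ ranges over sets of scores. Scores control all robust models:
$$\Pr[g\text{ is }\lambda N\text{-robust at }X\text{ and }g(Y)\ne g(X)]\le 4\,\mathrm{err}_1/\lambda.\tag{1}$$
To see this, let $T$ be a uniformly random subset of the range of $g$, and let $f_T(x)=\min\{\lambda N,d(x,g^{-1}(T))\}$. On the event in (1), with probability $1/4$ the set $T$ contains $g(Y)$ but not $g(X)$. In that case $f_T(X)-f_T(Y)=\lambda N$.

### 3.2 Private Summaries

A law $\nu$ on $\mathcal V^L$ is *$v$-concentrated* if for every score $f$ and real $t$,
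$$\log\mathbb E_\nu e^{t(f-\mathbb E_\nu f)}\le vLt^2/4.$$
A product of $v$-concentrated laws is $v$-concentrated. This follows by integrating one factor at a time, since averaging a score over one factor leaves a score of the others.

Let $P$ be a law on $\mathcal V^L$. A mechanism $C$ with finitely many outputs is an *$(\alpha,v)$-summary of $P$* if, for $X\sim P$ and $U=C(X)$, there is a jointly distributed text $X'$ such that $\mathbb E\,d(X,X')\le\alpha L$ and every conditional law of $X'$ given $U$ is $v$-concentrated.

For $b$ dividing $L$, cut $X\sim P$ into $m=L/b$ segments $X^1,\dots,X^m$ of length $b$. Write $X^{-j}$ for all segments except the $j$-th, and let
$$\tau_b(P)=\frac1L\Big(\sum_jH(X^j)-H(X)\Big)\ge0.$$
We first construct a summary that is not private. The trimming step and the potential $H-R$ below are Austin's. We replace his iteration by a minimization, in the style of the envelope method (Nair, 2013).

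**Lemma 1.** *Let $X\sim P$, $\tau=\tau_b(P)>0$ and $r>0$. There are a function $X'$ of $X$ with $d(X,X')\le rL$ and a finite-valued $U$ with $I(X;U)\le2\tau L/r$, such that every conditional law of $X'$ given $U$ is $b$-concentrated.*

*Proof.* As long as some segment has mutual information greater than $b\tau/r$ with the rest of the current text, overwrite it with a fixed string. Each step lowers $\sum_jH(X^j)-H(X)$ by that mutual information, so there are at most $rL/b$ steps. Call the result $X'$ and its law $P'$. Then $d(X,X')\le rL$.

For a law $\nu$, let $R(\nu)=\sum_j[H(\nu)-H(\nu^{-j})]$, where $\nu^{-j}$ is the marginal without segment $j$. The chain rule gives $R\le H$. Subadditivity and the stopping rule give
$$H(P')-R(P')\le\sum_jI(X'^j;X'^{-j})\le\tau L/r.$$

Put $\Phi=H-2R$. Among finite mixtures $P'=\sum_u\pi_u\nu_u$ with all $\pi_u>0$, choose one minimizing $\sum_u\pi_u\Phi(\nu_u)$. A minimizer exists because the convex hull of the graph of $\Phi$ is compact. Let $U$ be the mixture label, generated from $X'$ alone. Comparison with the trivial mixture gives
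$$-H(X'\mid U)\le\sum_u\pi_u\Phi(\nu_u)\le H(P')-2R(P').$$
Hence $I(X;U)=I(X';U)\le2\tau L/r$.

Now fix a component $\nu$, a score $f$ and $t>0$, and let $\rho\propto e^{tf}\nu$. For small $s>0$ we can split $\nu=s\rho+(1-s)\nu_s$, so minimality gives $\Phi(\nu)\le s\Phi(\rho)+(1-s)\Phi(\nu_s)$. Also,
$$H(\nu)-sH(\rho)-(1-s)H(\nu_s)=sD(\rho\|\nu)+(1-s)D(\nu_s\|\nu),$$
and the last term is $O(s^2)$. The same identity holds for each marginal. Dividing by $s$ and letting $s\to0$, we obtain
$$D(\rho\|\nu)\le2\sum_j\big[D(\rho\|\nu)-D(\rho^{-j}\|\nu^{-j})\big].$$

The $j$-th bracket is an average divergence between conditional laws of segment $j$. One is the exponential tilt of the other by a function whose range has length at most $tb$. Such a tilt has divergence at most $t^2b^2/8$, because the function has variance at most $t^2b^2/4$ under every law.

Therefore $\Lambda(t)=\log\mathbb E_\nu e^{t(f-\mathbb E_\nu f)}$ satisfies $t\Lambda'(t)-\Lambda(t)=D(\rho\|\nu)\le bLt^2/4$. Integrating $(\Lambda/t)'\le bL/4$, as in Herbst's argument, gives $\Lambda(t)\le bLt^2/4$. Replacing $f$ by $-f$ covers negative $t$. ∎

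The next lemma converts low information, an average property, into privacy for every pair of texts.

**Lemma 2.** *Let $X\sim P$ on $\mathcal V^L$, let $U$ be a finite-valued variable on the same space, and let $\epsilon>0$. There are an $\epsilon$-private mechanism $C$ and a coupling $(\tilde X,X,U)$ such that $\tilde X\sim P$, the law of $U$ given $\tilde X$ is that of $C(\tilde X)$, and*
$$\mathbb E\,d(\tilde X,X)\le2I(X;U)/\epsilon.$$

*Proof.* Let $Q$ be the law of $(X,U)$ and $\pi$ the law of $U$, restricted to its support. For a family $\phi=(\phi_u)$ of $(\epsilon/2)$-Lipschitz functions on $\mathcal V^L$, define
$$C_\phi(u\mid x)=e^{\phi_u(x)}\Big/\sum_{u'}e^{\phi_{u'}(x)}.$$
The logarithms of the numerator and denominator are both $(\epsilon/2)$-Lipschitz, so $C_\phi$ is $\epsilon$-private.

Choose $\phi$ to maximize $J(\phi)=\mathbb E_Q\log C_\phi(U\mid X)$. To see that a maximizer exists, normalize so that $\max_u\phi_u(x_0)=0$ at a fixed text $x_0$. Then $J(\phi)\le\pi_u(\phi_u(x_0)+\epsilon L)$ for every $u$, so the superlevel sets are compact.

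Let $C=C_\phi$ and $\tilde Q(x,u)=P(x)C(u\mid x)$. The gradient of $J$ is $Q-\tilde Q$, and the feasible set is convex. Thus every feasible $\psi$ satisfies
$$(\mathbb E_Q-\mathbb E_{\tilde Q})\,\psi_U(X)\le(\mathbb E_Q-\mathbb E_{\tilde Q})\,\phi_U(X).\tag{2}$$
Each $\psi_u$ can be shifted by an arbitrary constant, so (2) forces the second marginal of $\tilde Q$ to be $\pi$.

Since $Q$ and $\tilde Q$ have the same two marginals, we may replace $\phi_u(x)$ by $\log(C(u\mid x)/\pi_u)$ on the right of (2). That side then equals
$$I_Q(X;U)-D(Q\|\tilde Q)-I_{\tilde Q}(X;U)\le I_Q(X;U).$$
By Kantorovich–Rubinstein duality, the supremum of the left side is $\frac\epsilon2\sum_u\pi_uW_1\big(Q(\cdot\mid u),\tilde Q(\cdot\mid u)\big)$, where $W_1$ is the optimal transport cost for $d$. Coupling the two conditional laws optimally for each $u$ completes the proof. ∎

**Lemma 3.** *For every law $P$ on $\mathcal V^L$, every $b$ dividing $L$ and every $\epsilon>0$, there is an $\epsilon$-private $\big(4\sqrt{\tau_b(P)/\epsilon},\,b\big)$-summary of $P$.*

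*Proof.* Let $\tau=\tau_b(P)$. If $\tau=0$, the segments are independent. Then $P$ is $b$-concentrated by Hoeffding's lemma, and a constant summary works. Otherwise, apply Lemma 2 to the variable $U$ of Lemma 1. The triangle inequality gives $\mathbb E\,d(\tilde X,X')\le rL+4\tau L/(\epsilon r)$. Take $r=2\sqrt{\tau/\epsilon}$. ∎

### 3.3 The Resampling Mechanism

Let $P$ be a law on $\mathcal V^L$ and $C$ an $\epsilon$-private mechanism with finitely many outputs. To *resample* a text of length $N=nL$, cut it into $n$ blocks. Independently for each block, run $C$ and replace the block by a sample from the posterior under $P$ given the output of $C$. Privacy ensures that every possible output has positive probability under $P$, so the posterior is defined. Resampling is $\epsilon$-private because distances add across blocks.

The blocks of the true text need not be independent or have law $P$. The next lemma bounds the resulting loss.

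**Lemma 4.** *Suppose that the output of $C$ is a tuple, one component of which is an $(\alpha,v)$-summary of $P$. Let $X$ have any law $\mu$ on $\mathcal V^N$. Let $\bar\mu$ be the average of its block marginals, and let $\delta=D(\mu\|P^{\otimes n})/N$. Then resampling has*
$$\mathrm{err}_K\le2\alpha+2\,\mathrm{TV}(\bar\mu,P)+2\sqrt{v\big(\delta+\log(2K)/N\big)}.$$

*Proof.* Consider one block and let $U$ be the summary component. The definition of a summary gives a kernel that produces $X'$ from $(X,U)$, which we extend arbitrarily off its support. Use the same kernel to produce $Y'$ from $(Y,U)$. If the block has law $P$, then $(Y,U,Y')$ has the same law as $(X,U,X')$.

Apply this procedure to all blocks, and use the same letters for the concatenations. Let $\mathbb P$ and $\mathbb Q$ be the joint laws when the input has law $\mu$ and $P^{\otimes n}$, respectively. Both use the same kernels, so $D(\mathbb P\|\mathbb Q)=\delta N$.

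Given an input block, the expectation of $d(X,X')+d(Y,Y')$ on that block lies in $[0,2L]$. Its mean under $P$ is at most $2\alpha L$. Hence
$$\mathbb E_{\mathbb P}[d(X,X')+d(Y,Y')]\le2N\big(\alpha+\mathrm{TV}(\bar\mu,P)\big).$$

Under $\mathbb Q$ and given $U$, the law of $X'$ is a product of $v$-concentrated laws. Put $m_f(U)=\mathbb E_{\mathbb Q}[f(X')\mid U]$ and $Z=\max_{f\in\mathcal F}|f(X')-m_f(U)|$. Then $\mathbb E_{\mathbb Q}e^{tZ}\le2Ke^{vNt^2/4}$ for $t>0$. The inequality $t\,\mathbb E_{\mathbb P}Z\le D(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^{tZ}$, optimized over $t$, gives
$$\mathbb E_{\mathbb P}Z\le\sqrt{vN(\delta N+\log 2K)}.$$
The same bound holds for $Y'$ with the same centers $m_f(U)$. The triangle inequality along $X,X',Y',Y$ completes the proof. ∎

### 3.4 The $d_\chi$-RESAMPLE Mechanism

Without knowledge of the language, both $P$ and $b$ must be chosen from the text. Algorithm 1 learns $P$ from a noisy histogram. It then releases one summary for each of many accuracy levels, using the shortest segments that each level can afford. For $N<q^2$ it outputs a fixed text.

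> **Algorithm 1: $d_\chi$-RESAMPLE.** Input: $x\in\mathcal V^N$ and $\epsilon>0$.
>
> 1. Let $L$ be the largest power of two with $q^L\le\sqrt N$. Cut $x$ into $n=\lfloor N/L\rfloor$ blocks and overwrite the leftover positions with a fixed token.
> 2. For each $a\in\mathcal V^L$, let $c_a$ count the blocks equal to $a$. Draw independent integers $\xi_a$ with $\Pr[\xi_a=z]\propto e^{-\epsilon d_{\min}|z|/4}$. Clip $c_a+\xi_a$ to $[1,n]$ to get $\hat c_a$, and set $P(a)\propto\hat c_a$.
> 3. For $k=1,\dots,L$, let $\epsilon_k=2^{-k-1}\epsilon$, and let $b_k\le L$ be the least power of two with $\tau_{b_k}(P)\le\epsilon_k/k^2$. Using only $P$, choose an $\epsilon_k$-private $(4/k,b_k)$-summary $C_k$ of $P$.
> 4. Resample the blocks using $P$ and $C=(C_1,\dots,C_L)$, whose components are run independently.

Step 3 is well defined by Lemma 3 and the identity $\tau_L(P)=0$.

### 3.5 Privacy and Utility of $d_\chi$-RESAMPLE

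**Theorem 1.** *Fix a finite vocabulary with a metric, and fix $\epsilon>0$. Algorithm 1 is $\epsilon$-private for every $N$. For every stationary language, $\mathrm{err}_{K_N}\to0$ as $N\to\infty$ whenever $\log K_N=o(N)$. In particular, for every $\lambda>0$,*
$$\sup_g\ \Pr[g\text{ is }\lambda N\text{-robust at }X\text{ and }g(Y)\neq g(X)]\longrightarrow0.$$

*Proof.* We first prove privacy, then show that $P$ fits the language, and finally apply Lemma 4.

*Step 1.* The count vectors of $x$ and $x'$ differ by at most $2d(x,x')/d_{\min}$ in $\ell_1$ norm, so releasing $P$ is $(\epsilon/2)$-private. Given $P$, resampling costs $\sum_k\epsilon_k\le\epsilon/2$.

*Step 2.* The leftover positions contribute at most $L/N$ to the error, so assume $N=nL$. Let $P_X(a)=c_a/n$ and $\hat n=\sum_a\hat c_a$. Then
$$nD(P_X\|P)=\sum_ac_a\log\frac{c_a}{\hat c_a}+n\log\frac{\hat n}{n}.$$
If $c_a>\hat c_a$, then $c_a-\hat c_a\le|\xi_a|$ and $c_a/\hat c_a\le1+|\xi_a|$. So the $a$-th term is at most $|\xi_a|(1+|\xi_a|)$. The last term is at most $\hat n-n\le\sum_a(1+|\xi_a|)$. Therefore $\mathbb E\,D(P_X\|P)=O(q^L/n)\to0$, and Pinsker's inequality gives $\mathbb E\,\mathrm{TV}(P_X,P)\to0$.

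Let $\mu_P$ be the law of $X$ given $P$. Its average block marginal is $\mathbb E[P_X\mid P]$, so $\mathbb E\,\mathrm{TV}(\bar\mu_P,P)\to0$ by convexity.

Put $\delta_P=D(\mu_P\|P^{\otimes n})/N$. We have $-\log P^{\otimes n}(X)=n[H(P_X)+D(P_X\|P)]$. Since $P$ takes at most $n^{q^L}$ values, $H(X\mid P)=Nh_N-o(N)$. Hence
$$0\le\mathbb E\,\delta_P=\mathbb E\,H(P_X)/L-h_N+o(1).$$
Concavity of entropy and stationarity give $\mathbb E\,H(P_X)\le Lh_L$. Both $h_L$ and $h_N$ tend to $h$, so
$$\mathbb E\,\delta_P\to0\qquad\text{and}\qquad\mathbb E\,H(P_X)/L\to h.$$

Now fix a power of two $b$. By concavity again, each segment marginal of $P_X$ has expected entropy at most $bh_b$. So $\limsup\mathbb E\,\tau_b(P_X)\le h_b-h$. By Fano's inequality, two laws on $\mathcal V^j$ within total variation $t$ have entropies within $jt\log q+2\sqrt t$. With $t=\mathrm{TV}(P_X,P)$, this gives $|\tau_b(P)-\tau_b(P_X)|\le2t\log q+4\sqrt t$. Thus
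$$\limsup_{N\to\infty}\mathbb E\,\tau_b(P)\le h_b-h.\tag{3}$$

*Step 3.* Fix $k$ as well. If $b_k>b$, then $\tau_b(P)>\epsilon_k/k^2$. Markov's inequality and (3) bound the probability of this event, and on it the normalized error is at most 1. If $b_k\le b$, then $C_k$ is a $(4/k,b)$-summary, and Lemma 4 applies conditionally on $P$ with input law $\mu_P$. Averaging over $P$ and using Step 2,
$$\limsup_{N\to\infty}\mathrm{err}_{K_N}\le\frac8k+\frac{k^2(h_b-h)}{\epsilon_k}.$$
Let $b\to\infty$ and then $k\to\infty$. The statement about models follows from (1). ∎

**Remark 1.** For an attacker who knows all other tokens, seeing $Y$ multiplies the probability of each candidate for $X_i$ by at most $e^\epsilon$. So the reconstruction rate Pr@5 of Harel et al. (2025) is at most $e^\epsilon$ times that of the best such attacker who never sees $Y$. Theorem 1 allows this factor to be arbitrarily close to 1. Robust properties of the text are preserved whether or not they are sensitive.

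## 4 Limits of Stencil Mechanisms

### 4.1 Local and Linear Stencils

An *$(\epsilon,w)$-stencil* is an arbitrary post-processing of a release $Z$ of one of two kinds.

- *Local.* $Z$ is a finite sequence, and each entry is drawn from a law that depends only on earlier entries and on at most $w$ consecutive tokens. The whole sequence is $\epsilon$-private.
- *Linear.* The metric comes from an embedding table, and $Z_i=\sum_jf_{i,j}\mathbf E[x_j]+\mathbf p_i$. The $\mathbf p_i$ are independent with density proportional to $e^{-\eta\|\mathbf p\|}$, and the fixed weights satisfy $\eta\sum_i|f_{i,j}|\le\epsilon$ for every $j$. There is no restriction on the window.

Token-wise $\epsilon$-private mechanisms are local with $w=1$. By Lemma 1 of Harel et al. (2025), which bounds $\sum_if_{i,j}$ by 2 for their weights, $d_\chi$-STENCIL is linear with $\epsilon=2\eta$.

We use only two tokens at distance 1, written 0 and 1. Let $\mathcal L_n$ consist of the functions on $\{0,1\}^n$ of either of the following forms:

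(a) an $\epsilon$-Lipschitz sum of functions of at most $w$ consecutive tokens;

(b) a finite sum $\sum_i\sigma_i(\sum_jc_{ij}x_j)$, where each $\sigma_i:\mathbb R\to\mathbb R$ is 1-Lipschitz and $\sum_i|c_{ij}|\le\epsilon$ for every $j$.

For almost every value of a stencil's release, the log-likelihood as a function of the binary text belongs to $\mathcal L_N$. Every member of $\mathcal L_n$ is $\epsilon$-Lipschitz. Both forms are preserved by fixing the tokens outside an interval and by appending unused positions. The next two lemmas show that these classes are small, and that a random code therefore hides a symbol from all their members at once.

**Lemma 5.** *There is an integer $A=A(\epsilon,w)$ such that for all large $n$, there is a set $\mathcal N_n\subset\mathcal L_n$ containing 0, with $|\mathcal N_n|\le e^{n^A}$, that approximates every member of $\mathcal L_n$ uniformly within $1/n$ up to an additive constant.*

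*Proof.* Normalize so that $\psi(0)=0$. It suffices to cover each form by $\exp(n^{O(1)})$ balls of radius $1/(2n)$ and pick one member from each nonempty ball.

Functions of form (a) are bounded by $\epsilon n$ and lie in a space of dimension at most $n2^w$. The usual volume bound gives the cover.

For form (b), $\psi/(\epsilon n)$ is a convex combination of functions $\sigma(\langle c,x\rangle)$, where $\|c\|_1\le1$ and $\sigma$ is 1-Lipschitz on $[-1,1]$ with $\sigma(0)=0$. Let $\kappa=1/(4\epsilon n^2)$. Following Maurey's sampling argument, draw $O(n/\kappa^2)$ terms from this combination. By Hoeffding's inequality and a union bound over $2^n$ texts, some such sample has an average uniformly within $\kappa$ of the combination. Each term can be specified within $\kappa$ using $O(n\log(n/\kappa)+1/\kappa)$ bits, so the total number of bits is polynomial in $n$. ∎

**Lemma 6.** *Let $n$ be large, and let $(\rho_c)_{c\in\mathcal C}$ be finitely many laws on $\{0,1\}^n$. Write $W_\psi(c)=\int e^\psi d\rho_c$. Suppose that for all $\psi\in\mathcal L_n$ and $c\in\mathcal C$,*
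$$W_\psi(c)\le n^{-A-7}\sum_{c'}W_\psi(c').\tag{4}$$
*Then $\mathcal C$ has a partition into $n^2$ nonempty classes whose average laws $\nu_a$ satisfy*
$$\int e^\psi d\nu_a\le e^{7/n}\int e^\psi d\nu_{a'}\qquad\text{for all }a,a'\text{ and all }\psi\in\mathcal L_n.\tag{5}$$

*Proof.* Assign each $c$ to a uniformly random class. For fixed $\psi$, a class's share of the total weight $W_\psi$ has mean $n^{-2}$. By (4) and Hoeffding's inequality, it deviates by more than $n^{-3}$ with probability at most $2e^{-2n^{A+1}}$. A union bound gives a partition with no such deviation for any class or any $\psi\in\mathcal N_n$. The case $\psi=0$ controls the class sizes. So on $\mathcal N_n$, the ratio of the integrals in (5) is at most $\big(\frac{1+1/n}{1-1/n}\big)^2\le e^{5/n}$. Passing to $\mathcal L_n$ costs a factor $e^{2/n}$. ∎

### 4.2 A Robust Label That Stencils Lose

**Theorem 2.** *For every $0<\epsilon<\infty$ there is $\lambda>0$ with the following property. For every $w$ there are a stationary language and infinitely many lengths $N$, each with a binary model $g_N$, such that:*

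- *$g_N$ is $\lambda N$-robust at every text of positive probability;*
- *no $(\epsilon,w)$-stencil outputs $g_N(X)$ with probability above $1/2+11/N$, even if it is designed for this language and model.*

*Proof.* We build a hierarchy of codes and then turn it into a stationary process. Choose $\beta\in(0,1/2)$ with $H_2(\beta)+\epsilon\beta<\log(1+e^{-\epsilon})$. Let $n_1$ be a large power of two, and let $n_{k+1}=n_k^2$. Let $\mathbb F_k$ be the field with $n_k$ elements, in a fixed order.

A *level-$k$ symbol* is a pair in $\mathbb F_k^2$, and its first coordinate is its *tag*. To each symbol $a$ we assign a law $\nu_a$ on $\{0,1\}^{n_k}$, whose support consists of the *spellings* of $a$. These laws will satisfy (5) with $n=n_k$, together with the following separation property.

> **(S)** Let $x$ spell $a$, and let $y$ be a substring of length $n_k$ of a concatenation of level-$k$ spellings. Then $d(x,y)\ge\lambda_kn_k$, unless $y$ occupies exactly one block of the concatenation and that block's symbol is $a$.

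*Step 1: the first level.* Choose a cyclic pattern $p\in\{0,1,*\}^{n_1}$ with $m\ge n_1/4$ stars such that, for every nonzero shift $t$, at least $n_1/5$ indices $i$ have $\{p_i,p_{i+t}\}=\{0,1\}$. A uniformly random pattern works by McDiarmid's inequality and a union bound, since the respective means are $n_1/3$ and $2n_1/9$.

Let $\mathcal C$ be a maximal set of fillings of the stars with pairwise distances at least $\beta m$. By maximality, every filling is within $\beta m$ of $\mathcal C$. So for $\epsilon$-Lipschitz $\psi$ and $c\in\mathcal C$,
$$e^{\psi(c)}(1+e^{-\epsilon})^m\le\sum_{\text{fillings }x}e^{\psi(x)}\le e^{(H_2(\beta)+\epsilon\beta)m}\sum_{c'\in\mathcal C}e^{\psi(c')}.$$
By the choice of $\beta$, the point masses on $\mathcal C$ satisfy (4) when $n_1$ is large. Lemma 6 supplies the $n_1^2$ laws $\nu_a$. Property (S) holds with $\lambda_1=\beta/4$: the pattern handles misaligned substrings, and the code distance handles aligned ones.

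*Step 2: higher levels.* Let $\Delta=2A+15$, and let $\mathcal C$ be the set of polynomials over $\mathbb F_k$ of degree less than $\Delta$. For $c\in\mathcal C$, let $\rho_c$ be the law obtained by concatenating independent spellings of $(t,c(t))$ for $t\in\mathbb F_k$, in order.

Fix $\psi\in\mathcal L_{n_{k+1}}$. Conditioning on the other blocks and applying (5) shows that replacing one symbol changes the integral of $e^\psi$ by a factor of at most $e^{7/n_k}$. So any two weights $W_\psi(c)$ are within a factor $e^7$. Condition (4) follows, since $e^7n_k^{-\Delta}\le n_{k+1}^{-A-7}$. Lemma 6 supplies the laws for level $k+1$.

For (S), compare each of the $n_k$ blocks of $x$ with the matching part of $y$. There are three cases.

- If the offset is not a multiple of $n_k$, every block is misaligned.
- If it is a multiple of $n_k$ but not of $n_{k+1}$, the tags differ in every block.
- If it is a multiple of $n_{k+1}$ and the symbols differ, the two polynomials are distinct and agree on fewer than $\Delta$ blocks.

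Hence (S) holds with $\lambda_{k+1}=\lambda_k(1-\Delta/n_k)$. For large $n_1$, every $\lambda_k$ is at least $\beta/8$.

*Step 3: the language.* Form a process $\mu_J$ by spelling independent uniform level-$J$ symbols and shifting uniformly modulo $n_J$. Each $\mu_J$ is stationary. Let the language be a subsequential weak limit, which is also stationary.

Fix $k$ and let $N=2n_k$. Call a text of length $N$ *valid* if it is a substring of a concatenation of level-$k$ spellings. Its *label* is the parity of the position in $\mathbb F_k$ of the tag of its first complete block. By (S), valid texts with different labels are at distance at least $\beta N/16$. In particular, the label is well defined. Let $g_N$ return the label of a nearest valid text. It is $\lambda N$-robust at every valid text, with $\lambda=\beta/32$.

Under $\mu_J$ with $J>k$, the text is valid, and its label is uniform and independent of the shift modulo $n_k$. Given that shift and the level-$k$ symbols, the blocks are spelled independently. The text meets at most three blocks, so three applications of (5) give, for $\psi\in\mathcal L_N$ and $i\in\{0,1\}$,
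$$\mathbb E\big[e^{\psi(X)}\mathbf 1_{g_N(X)=i}\big]\le e^{42/N}\,\mathbb E\big[e^{\psi(X)}\mathbf 1_{g_N(X)=1-i}\big].$$
Validity and this inequality both pass to the weak limit.

Take $\psi$ to be the log-likelihood of a stencil's release, and integrate over releases. Any guess of the label then satisfies $\Pr[\text{correct}]\le e^{42/N}\Pr[\text{wrong}]$, which implies $\Pr[\text{correct}]\le1/2+11/N$. ∎

**Remark 2.** On this same language, Theorem 1 gives $\Pr[g_N(Y)=g_N(X)]\to1$ for every positive budget. Thus a mechanism with an arbitrarily small budget and no knowledge of the language succeeds where tailored stencils with a much larger budget are reduced to guessing. The margin $\lambda$ does not depend on $w$.

## 5 Parameter Study

The rate in Theorem 1 depends on the language. In this section the sanitizer knows the language, which allows explicit bounds.

### 5.1 Impact of Window Size $L$

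**Theorem 3.** *Let $\epsilon>0$, let $b$ divide $L$, and let $L$ divide $N$. For every stationary language there is an $\epsilon$-private sanitizer, depending on the language and acting independently on blocks of $L$ tokens, such that for all $K$,*
$$\mathrm{err}_K\le8\sqrt{\frac{h_b-h_L}{\epsilon}}+2\sqrt{b\Big(h_L-h_N+\frac{\log2K}{N}\Big)}.$$
*For an arbitrary law $\mu$ on $\mathcal V^N$, there is an $\epsilon$-private sanitizer, depending on $\mu$, whose output has law $\mu$ when its input does, and for which*
$$\mathrm{err}_K\le8\sqrt{\tau_b(\mu)/\epsilon}+2\sqrt{b\log(2K)/N}.$$

*Proof.* Apply Lemmas 3 and 4. For the first claim, let $P$ be the law of $L$ consecutive tokens. Then $\tau_b(P)=h_b-h_L$, $\bar\mu=P$ and $\delta=h_L-h_N$. For the second, take $L=N$ and $P=\mu$. ∎

Choosing $b$ large and then $L$ large shows that, for each language and budget, a finite window reaches any positive target error on all sufficiently long texts. By Theorem 2 and (1), no single window does so for all languages.

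### 5.2 Impact of the Budget $\epsilon$

Measurements of natural language suggest a power law for block entropy (Hilberg, 1990; Chen et al., 2025). We use it as an assumption in the form
$$h_n-h\le Bn^{-\gamma}\quad\text{for all }n.\tag{6}$$

**Theorem 4.** *Fix $0<\gamma<1$, and let $N$ range over powers of two.*

1. *If a stationary language satisfies (6) and $0<\epsilon\le1\le B$, then some $\epsilon$-private sanitizer, depending on the language, has*
$$\mathrm{err}_1\le11\left(\frac{B}{\epsilon N^\gamma}\right)^{1/(2+2\gamma)}.$$
2. *There is $B=B(\gamma)$ such that for each $N$, some stationary language satisfying (6) has a model that is $(N/8)$-robust at all its texts of length $N$ and has the following property. For $\epsilon\le N^{-\gamma}/32$, every $\epsilon$-private mechanism outputs the model's answer with probability $o(1)$ as $N\to\infty$.*

*Proof.* For the first part, let $s=(B/(\epsilon N^\gamma))^{1/(1+\gamma)}$, so that $Ns\ge1$. The claim is trivial if $s\ge1$. Otherwise apply Theorem 3 with $L=N$ and with $b$ the least power of two that is at least $Ns$. The two terms are at most $8\sqrt s$ and $2\sqrt{2s\log2}$.

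For the second part, let $r$ be the power of two in $[N^\gamma,2N^\gamma)$, and let $p=N/r$. Greedily choose a set $\mathcal C\subset\{0,1\}^p$ in which each word has distance at least $p/4$ from every cyclic shift of every other word. By Hoeffding's inequality, each choice excludes at most $p2^pe^{-p/8}$ words, so $|\mathcal C|\ge e^{p/8}/p$.

Define the language by choosing a uniform word of $\mathcal C$, repeating each bit $r$ times, extending periodically, and shifting uniformly. For $n\le N$, a string of $n$ tokens is determined by the position of its first run boundary, if any, and by at most $n/r+2$ bits. Hence
$$nh_n\le\log n+(n^{1-\gamma}+2)\log2\le Bn^{1-\gamma}.$$
For $n>N$, periodicity gives $nh_n=Nh_N$. So (6) holds with $h=0$.

The distance between texts from different words is $r$ times a convex combination of two cyclic-shift distances, and so is at least $N/4$. The model that returns the word of a nearest text is therefore $(N/8)$-robust at every text of the language. Comparing with the mechanism's output on one fixed text bounds its success probability by $e^{\epsilon N}/|\mathcal C|$. Since $\epsilon N\le p/16$, this is at most $pe^{-p/16}\to0$. ∎

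Under (6), the error thus vanishes once $\epsilon N^\gamma\to\infty$, while a small constant multiple of $N^{-\gamma}$ does not suffice in the worst case.

## 6 Conclusion

We determined what context can achieve for token-level privacy on long stationary texts. A growing context preserves robust answers at every positive budget, without knowledge of the language or the task. Bounded windows and linear stencils cannot guarantee this at any finite budget.

These results have limits. The summaries come from optimization problems whose size is at least exponential in the block length, and the histogram in Algorithm 1 needs very long texts. Answers that depend on a few tokens are not covered. The hard language of Theorem 2 is synthetic, so it does not show that stencils fail on natural text. Lemma 2 suggests a direction for practice: training a Lipschitz softmax to imitate a low-information summarizer gives a private summary, with a transport guarantee at the exact optimum.
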